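# On the Closest Pair of Observations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the two closest among $n$ i.i.d. random vectors in $\mathbb R^d$ with an arbitrary common distribution. We find a necessary and sufficient condition for this pair to have a limit law after scaling, meaning that its difference vector converges, with non-degenerate length, and that its position relative to every fixed point converges vaguely. The difference of two observations must be regularly varying at the origin. In addition, the distribution may concentrate at the critical scale only around countably many fixed points, at each of which it is regularly varying with a matching normalization. The same condition governs the point process of all differences. We determine all the resulting limits, explicitly on the line and in the plane. For the difference vector alone we obtain the exact domains of attraction of the laws with Weibull length, including the normal law in the plane.

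**Contents.**

1. Introduction
2. Multivariate Regular Variation and the Closest Pair
3. The Probability of No Close Pair
4. The Converse
5. Weibull and Normal Limits
6. The Possible Limits

References

*Keywords and phrases:* multivariate regular variation, minimum interpoint distance, domain of attraction, zeros of the hard-sphere partition function.

## 1. Introduction.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with a distribution $\mu$ about which nothing is assumed. Write $(U_n,V_n)$ for the two closest among the first $n$ observations, with ties and the order of the pair decided at random, and put $D_n=V_n-U_n$.

The vector $D_n$ tends to $0$. Our question is which distributions admit constants $c_n>0$ with

$$c_n^{-1}D_n\Rightarrow Y,\qquad |Y|\text{ finite and non-degenerate}.\tag{1}$$

The pair also has a position, so we ask as well when

$$\text{for every }x\in\mathbb R^d\text{ the law of }c_n^{-1}(U_n-x,\,V_n-x)\text{ converges vaguely}.\tag{2}$$

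The limit in (2) may be defective or zero.

De Haan and Resnick (1979) answered the corresponding question for the observation closest to a given point. There the condition is multivariate regular variation at that point, and the limit has a Weibull modulus and an independent direction. Their proof uses the independence of the $n$ competing vectors, which fails for the differences $X_j-X_i$.

For the closest pair, sufficient conditions for a Weibull limit follow from the Poisson theorem of Silverman and Brown (1978); cf. Jammalamadaka and Janson (1986), Lao and Mayer (2008). Onoyama, Sibuya and Tanaka (1984) and Kanagawa, Mochizuki and Tanaka (1992) treated distributions with a density. The latter paper covers square integrable densities and some one-dimensional examples outside that class. In discrete triangular arrays, a splitting of the limit into a Poisson part and parts due to heavy sites was found by Camarri and Pitman (2000) and by Bhattacharya, Mukherjee and Mukherjee (2021), who also characterize Poisson convergence of a single count of pairs. To our knowledge, neither the class of limits nor their domains of attraction have been determined for samples from a fixed distribution on $\mathbb R^d$.

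In section 2 we state a necessary and sufficient condition for (1) and (2) together, and prove sufficiency. Sections 3 and 4 prove necessity. The main difficulty is that $\mu$ might concentrate at different places at different scales. We show that convergence of the distance alone excludes this. Each concentration contributes complex zeros to the analytic continuation of the limit law, and these zeros allow us to follow it through the scales to a fixed point.

In section 5 we find exactly when (1) holds with a Weibull modulus, without assuming (2). In section 6 we determine which limits occur. Outside the Weibull case we do not know whether (2) follows from (1).

## 2. Multivariate Regular Variation and the Closest Pair.

Balls $B(x,r)$ are closed, $B_r=B(0,r)$, and $\theta(x)=x/|x|$. The letter $K$ denotes positive constants depending only on $d$. For standard facts on regular variation we refer to Bingham, Goldie and Teugels (1987).

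For a Radon measure $\nu$ let $\Delta(\nu)$ be the image of $\nu\times\nu$ under $(x,x')\mapsto x'-x$, and put

$$I_y(\nu)=\Delta(\nu)(B_y),\qquad m_y(\nu)=\sup_x\nu(B(x,y)).$$

Partition $\mathbb R^d$ into a grid of half-open cubes $Q$ of diameter $y$. Counting neighbouring cubes gives, for $L\ge1$,

$$\sum_Q\nu(Q)^2\le I_y(\nu),\qquad I_{Ly}(\nu)\le KL^d\sum_Q\nu(Q)^2,\qquad m_y(\nu)^2\le KI_y(\nu).\tag{3}$$

In particular, if $I_1(\nu)<\infty$ then $\nu(B(x,1))\to0$ as $|x|\to\infty$.

Define

$$C(r)=P[|X_2-X_1|\le r],\qquad \mu_{x,r}=\frac{\mu(x+r\,\cdot)}{\sqrt{C(r)}},\qquad \omega(x)=\liminf_{r\downarrow0}\frac{\mu(B(x,r))^2}{C(r)}.$$

By (3) the measures $\mu_{x,r}$ form a vaguely relatively compact family. We call $x$ a *pole* if $\omega(x)>0$. For disjoint balls $\sum_j\mu(B(x_j,r))^2\le C(2r)\le KC(r)$, and hence

$$\sum_x\omega(x)\le K.\tag{4}$$

So there are at most countably many poles $x_1,x_2,\dots$, and possibly none. Our conditions are the following.

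(i) There are $\alpha>0$ and a measure $\gamma$ with $\gamma(B_y)=y^\alpha$ for all $y>0$ such that

$$P[X_2-X_1\in r\,\cdot\,]/C(r)\xrightarrow{v}\gamma\qquad\text{as }r\downarrow0.$$

(ii) At every pole $x_j$ the measures $\mu_{x_j,r}$ have a vague limit $\nu_j$ as $r\downarrow0$.

(iii) For every $\epsilon>0$ there are a finite set $F$ of poles and a number $L$ such that, for all small $r$,

$$\mu(B(x,r))<\epsilon\sqrt{C(r)}\qquad\text{whenever }\operatorname{dist}(x,F)>Lr.$$

We write $\beta=\alpha/2$ throughout. Under (i), $C$ is regularly varying with index $\alpha$, and in polar coordinates $\gamma=\alpha r^{\alpha-1}dr\,S(d\theta)$ for a probability measure $S$. Under (i) and (ii), $\nu_j\ne0$ and $\nu_j(y\,\cdot)=y^\beta\nu_j$. Thus (i) is the condition of de Haan and Resnick for $X_2-X_1$, and (ii) is their condition for $X_1-x_j$, with half the index and a prescribed normalization. Under (iii), $\mu_{x,r}\to0$ at every $x$ which is not a pole.

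**Theorem 1.**

*For any distribution $\mu$ on $\mathbb R^d$ the following are equivalent.*

*(a) There are constants $c_n>0$ for which (1) and (2) hold.*

*(b) There are constants $c_n>0$ for which $\Xi_n=\sum_{i\ne j\le n}\varepsilon_{(X_j-X_i)/c_n}$ converges weakly to a point process $\Xi$ on $\mathbb R^d$ whose distance from the origin is finite and non-degenerate.*

*(c) Conditions (i), (ii) and (iii) hold.*

*In this case $\alpha\le d$ and $n^2C(c_n)$ tends to a positive constant, which we take to be $1$. The difference $\gamma_0=\gamma-\sum_j\Delta(\nu_j)$ is a non-negative measure. If $\Pi_0,\Pi_1,\Pi_2,\dots$ are independent Poisson processes with mean measures $\gamma_0/2,\nu_1,\nu_2,\dots$, then*

$$\Xi=\sum_{z\in\Pi_0}(\varepsilon_z+\varepsilon_{-z})+\sum_{j\ge1}\ \sum_{\xi\ne\xi'\in\Pi_j}\varepsilon_{\xi'-\xi}\tag{5}$$

*in distribution, and $Y$ is chosen by a fair coin from the two points of $\Xi$ nearest the origin.*

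Here $\varepsilon_z$ is the unit mass at $z$. If $\mu$ has an atom, all three statements fail, so from now on $\mu$ has no atoms.

We may replace the sample by one of Poisson size $N$ with mean $t\sim n$. Indeed, break ties by independent uniform marks on the ordered pairs. For $n\le n'$, the closest pairs of the first $n$ and of the first $n'$ observations then coincide with probability $n(n-1)/(n'(n'-1))$. Also, the expected number of points of $\Xi_n$ in $B_y$ affected by the replacement is $E|N(N-1)-n(n-1)|\,C(yc_n)$. This tends to $0$ when $n^2C(c_n)$ is bounded.

We prove sufficiency along subsequences, since that form is needed for the converse.

**Proposition 1.**

*Assume (i) and (iii). Let $r_k\to0$ be such that $\mu_{x_j,r_k}\xrightarrow{v}\nu_j$ for every pole $x_j$, and let $P_k$ be a Poisson process with mean measure $\mu/\sqrt{C(r_k)}$. Then $\gamma_0=\gamma-\sum_j\Delta(\nu_j)\ge0$. The processes $(P_k-x_j)/r_k$ and the process of differences of $P_k/r_k$ converge jointly to the $\Pi_j$ and to the process (5).*

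**Proof:**

Take $R$ such that no $\nu_j$ charges $\partial B_R$. For large $k$ the balls $B(x_j,Rr_k)$, $j\le R$, are disjoint. Call a pair of points *inner* if both lie in the same one of these balls, *outer* if neither lies in any of them, and *mixed* otherwise.

Let $k\to\infty$. The mean measure of the scaled differences of the pairs which are not outer converges vaguely. Its limit is the image under $(\xi,\xi')\mapsto\xi'-\xi$ of $\sum_{j\le R}\nu_j\times\nu_j$, restricted to pairs with a member in $B_R$. By (i) this limit is at most $\gamma$, and it increases to $\sum_j\Delta(\nu_j)$ as $R\to\infty$. Hence $\gamma_0\ge0$.

The expected number of mixed pairs within distance $yr_k$ has upper limit at most

$$2\sum_j(\nu_j\times\nu_j)\{|\xi|\ge R,\ |\xi'-\xi|\le y\},$$

which tends to $0$ as $R\to\infty$. The scaled processes in the balls converge to the restrictions of the $\Pi_j$ to $B_R$. As $R\to\infty$, the differences within these restrictions increase to the second sum in (5), which is locally finite.

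Now let $R=R_k\to\infty$ slowly enough. Then the mixed pairs are negligible, and the inner pairs produce the second sum in (5), jointly with the $\Pi_j$. The points outside the balls, divided by $r_k$, form an independent Poisson process. Its mean measure $\pi_k$ satisfies

$$\Delta(\pi_k)\xrightarrow{v}\gamma_0,\qquad m_y(\pi_k)\to0\quad\text{for every }y,\tag{6}$$

the second relation by (iii).

The outer pairs are now in the situation of Silverman and Brown. Orient each by a fair coin, and consider the $p$-th factorial moment measure of their differences on $B_y^p$. Systems of $p$ disjoint pairs contribute $(\Delta(\pi_k)/2)^{\otimes p}$. Any other system, viewed as a graph, has a component with at least three vertices. A component with $q$ vertices contributes a factor at most $I_y(\pi_k)m_y(\pi_k)^{q-2}$. So by (6) the factorial moment measures converge to those of $\Pi_0$, and the outer pairs produce the first sum in (5). ∎

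**Proof that (c) implies (a) and (b):**

Choose $c_n$ with $n^2C(c_n)\to1$. Proposition 1 with $r_n=c_n$ gives $\Xi_n\Rightarrow\Xi$. The limit is not empty, since each $\nu_j$ has infinite mass, and so has $\gamma_0$ if there are no poles. Its mean measure $\gamma$ charges neither $0$ nor any sphere about $0$. Thus its distance from the origin has a continuous distribution, and disjoint pairs have different lengths almost surely. Pairs with one common member also have different lengths, because a measure homogeneous of degree $\beta>0$ charges no sphere.

The shortest pair of the limit is therefore unique. Realize the convergence in Proposition 1 almost surely. Then (1) follows. If the shortest pair belongs to $\Pi_j$, the scaled position of the closest pair relative to $x_j$ converges to it, and otherwise this position tends to infinity. This gives (2) at the poles. At any other point $\mu_{x,r}\to0$, and the limit in (2) is zero. ∎

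## 3. The Probability of No Close Pair.

In this section $\nu$ is a Radon measure without atoms and $I_y(\nu)<\infty$. For $t\ge0$ let $Z_y(\nu;t)$ be the probability that a Poisson process with mean measure $t\nu$ has no two points within distance $y$.

**Lemma 1.**

*Put $v=I_y(\nu)$. Then*

$$1-v/2\le Z_y(\nu;1)\le\exp\{-\min(v,\sqrt v)/K\}.\tag{7}$$

*Suppose $\nu$ is finite, and let $(U,V)$ be the closest pair of a Poisson process with mean measure $\nu$. Let $|f|\le1$ vanish on pairs at distance more than $y$, and read $f(U,V)$ as $0$ if there is no pair. Then*

$$\Big|Ef(U,V)-\tfrac12\int f\,d(\nu\times\nu)\Big|\le K(v^{3/2}+v^2).\tag{8}$$

**Proof:**

The number $N$ of unordered pairs within distance $y$ satisfies

$$EN=v/2,\qquad EN(N-1)\le v^2/4+m_y(\nu)v\le K(v^{3/2}+v^2).\tag{9}$$

This gives the lower bound in (7). Half the sum of $f$ over all ordered pairs has mean $\frac12\int f\,d(\nu\times\nu)$. It equals the conditional expectation of $f(U,V)$ given the points when $N\le1$, and differs from it by at most $2N(N-1)$ otherwise. This gives (8).

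If there is no close pair, every cube $Q$ contains at most one point. Hence $Z_y(\nu;1)\le\prod_Q(1+\nu(Q))e^{-\nu(Q)}$. We have $a-\log(1+a)\ge\frac14\min(a,a^2)$, and $\sum_Q\min(\nu(Q),\nu(Q)^2)\ge\min(w,\sqrt w)$ with $w=\sum_Q\nu(Q)^2$. The upper bound in (7) follows from (3). ∎

For finite $\nu$,

$$Z_y(\nu;t)=e^{-t\nu(\mathbb R^d)}\sum_{k\ge0}\frac{t^k}{k!}\,\nu^k\{|x_i-x_j|>y\text{ for all }i<j\},\tag{10}$$

which is an entire function of $t$. The sum is the partition function of a gas of hard spheres. We use its classical Mayer expansion, with the alternating sign property and the tree bound (Penrose, 1967; Scott and Sokal, 2005, section 2). As a formal power series,

$$\log Z_y(\nu;t)=\sum_{k\ge2}(-1)^{k-1}\frac{t^k}{k!}\int u_k\,d\nu^k.\tag{11}$$

Here $u_k(x_1,\dots,x_k)$ depends only on the graph which joins $i$ and $j$ when $|x_i-x_j|\le y$. It lies between $0$ and the number of spanning trees of that graph, and $u_2$ is the indicator of $|x_1-x_2|\le y$.

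**Lemma 2.**

*Whether or not $\nu$ is finite, $Z_y(\nu;\cdot)$ extends to an entire function, (11) holds near $0$, and*

$$|Z_y(\nu;t)|\le\exp\{KI_y(\nu)|t|^2\},\qquad t\in\mathbb C.\tag{12}$$

*Let $\lambda_y(\nu)$ be the reciprocal of the least modulus of a zero, with $\lambda_y(\nu)=0$ if there is none. Then $\lambda_y(\nu)$ is non-decreasing in $\nu$, and*

$$m_y(\nu)/K\le\lambda_y(\nu)\le e\,m_y(\nu).\tag{13}$$

**Proof:**

First let $\nu$ be finite. There are $k^{k-2}$ trees on $k$ vertices, and each has integral at most $I_y(\nu)m_y(\nu)^{k-2}$. Since $k^{k-2}/k!\le e^k/k^2$, the series (11) converges and

$$|\log Z_y(\nu;t)|\le5I_y(\nu)|t|^2\qquad\text{if }e\,m_y(\nu)|t|\le1.\tag{14}$$

Now fix any $t\ne0$. Let $K_0$ bound the number of cubes meeting a ball of radius $y$. Let $J$ be the union of the cubes with $eK_0|t|\nu(Q)>1$, and let $\nu'$ be the restriction of $\nu$ to the complement of $J$. Then

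$$e\,m_y(\nu')|t|\le1,\qquad |t|\nu(J)\le eK_0I_y(\nu)|t|^2.$$

For $\mathbf x=(x_1,\dots,x_k)$ put $O_{\mathbf x}=\bigcup_iB(x_i,y)$. Conditioning on the points in $J$ gives, for positive $s$ and hence for all complex $s$,

$$Z_y(\nu;s)=e^{-s\nu(J)}\sum_{k\ge0}\frac{s^k}{k!}\int e^{-s\nu'(O_{\mathbf x})}\,Z_y(\nu'|_{O_{\mathbf x}^c};s)\,\nu^k(d\mathbf x).$$

The integral is over those $\mathbf x\in J^k$ whose mutual distances exceed $y$. Take $s=t$. Then $|t|\nu'(O_{\mathbf x})\le k/e$, and (14) applies to every restriction of $\nu'$. Therefore

$$|Z_y(\nu;t)|\le\exp\{(1+e^{1/e})|t|\nu(J)+5I_y(\nu)|t|^2\},$$

which gives (12).

For general $\nu$ we have $Z_y(\nu|_{B_R};t)\to Z_y(\nu;t)$ for $t\ge0$ as $R\to\infty$. Vitali's theorem gives the extension and (12). Monotone convergence of the coefficients gives (11) and (14).

Since $Z_y$ is entire, $1/\lambda_y(\nu)$ is the radius of convergence of (11). Monotonicity follows from $u_k\ge0$, and the upper bound in (13) follows from (14). Finally $Z_y(\nu|_Q;t)=(1+t\nu(Q))e^{-t\nu(Q)}$, so $\lambda_y(\nu)\ge\nu(Q)$ for every $Q$. ∎

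The following consequence will be used repeatedly. Suppose functions $Z$ with bounded $I$ converge on an uncountable set of positive $t$. By (12) and Vitali's theorem they converge locally uniformly on $\mathbb C$. By Hurwitz's theorem the numbers $\lambda$ converge to the corresponding number for the limit function. For example, $\lambda_y(\nu|_{B_R})\to\lambda_y(\nu)$ as $R\to\infty$.

Fix $\alpha>0$. Let $\mathcal M$ be the set of Radon measures $\nu$ for which the image of $\nu\times\nu$ under $|x'-x|$ is dominated by $\alpha u^{\alpha-1}du$ on $[0,\infty)$. This set is vaguely compact, by (3) and the lower semicontinuity of the measure of open sets. It contains all translates and all minorants of its members. If finite measures converge weakly to a member of $\mathcal M$, then their $I_y$ converge, and by (10) so do their $Z_y$ and $\lambda_y$.

The next two lemmas use the splitting idea of concentration-compactness (Lions, 1984).

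**Lemma 3.**

*Suppose $\nu_k\xrightarrow{v}\nu\in\mathcal M$ and $I_y(\nu_k)$ is bounded. There are restrictions $\nu_k'$ of $\nu_k$ such that $I_y(\nu_k)-I_y(\nu_k')\to I_y(\nu)$ and, locally uniformly on $\mathbb C$,*

$$Z_y(\nu_k;t)-Z_y(\nu;t)Z_y(\nu_k';t)\to0.$$

**Proof:**

Take $R$ with $\nu(\partial B_R)=0$. As $k\to\infty$, the quantities $I_y$ and $Z_y$ of $\nu_k|_{B_R}$ tend to those of $\nu|_{B_R}$, and as $R\to\infty$ these tend to those of $\nu$. Consider the pairs within distance $y$ having exactly one member in $B_R$. Their $\nu_k\times\nu_k$-measure has upper limit at most $2(\nu\times\nu)\{|x|\ge R,\ |x'-x|\le y\}$, which tends to $0$ as $R\to\infty$.

Let $R_k\to\infty$ slowly enough, and let $\nu_k'$ be the restriction of $\nu_k$ to the complement of $B_{R_k}$. The first assertion follows. The second holds for $t\ge0$, because the points inside and outside the ball are independent and the probability of a close pair across its boundary tends to $0$. By (12) and Vitali's theorem it holds on $\mathbb C$. ∎

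Write $\lambda=\lambda_1$ and $\psi_{z,L}(x)=\min\{1,(L+1-|x-z|)^+\}$. The first zero can be detected in a window of fixed size.

**Lemma 4.**

*For every $\eta>0$ there is $L\ge1$ such that each $\nu\in\mathcal M$ has a point $z$ with $\lambda(\psi_{z,L}\nu)>\lambda(\nu)-\eta$.*

**Proof:**

By (3) and (13), $\lambda$ is bounded on $\mathcal M$. So if the lemma fails, there are $\ell\ge\eta$ and $\nu_k\in\mathcal M$ with

$$\lambda(\nu_k)\to\ell,\qquad \limsup_k\,\sup_z\lambda(\psi_{z,L}\nu_k)\le\ell-\eta\quad\text{for every }L.\tag{15}$$

By (13) we may translate $\nu_k$ so that $\nu_k(B_1)\ge\eta/3$ for large $k$. Along a subsequence $\nu_k\xrightarrow{v}\nu$. Then $\nu(B_1)\ge\eta/3$, so $I_1(\nu)\ge\eta^2/K$. For each $L$ we have $\lambda(\psi_{0,L}\nu)=\lim_k\lambda(\psi_{0,L}\nu_k)\le\ell-\eta$, and hence $\lambda(\nu)\le\ell-\eta$.

Take $\nu_k'$ from Lemma 3, and a further subsequence along which $Z_1(\nu_k';\cdot)$ converges. Hurwitz's theorem gives $\ell=\max\{\lambda(\nu),\lim_k\lambda(\nu_k')\}$, so $\lambda(\nu_k')\to\ell$. By monotonicity the measures $\nu_k'\in\mathcal M$ again satisfy (15), while $\limsup_kI_1$ has dropped by at least $\eta^2/K$. The step can be repeated indefinitely, which is impossible since $0\le I_1\le1$ on $\mathcal M$. ∎

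## 4. The Converse.

Much of the converse needs only the length of the closest pair.

**Theorem 2.**

*Suppose $c_n^{-1}|D_n|$ has a finite non-degenerate limit, with distribution function $G$. Then $C$ is regularly varying at $0$ with an index $\alpha\in(0,d]$, the sequence $n^2C(c_n)$ has a finite positive limit, and (iii) holds. If $c_n$ is scaled so that this limit is $1$, then*

$$1-G(y)=\Phi(y^{\beta}),\qquad y\ge0,$$

*for an entire function $\Phi(t)=1-t^2/2+\cdots$.*

**Proof:**

*Step 1: the norming constants.* Let $M(t)$ be the smallest distance in a Poisson process with mean measure $t\mu$, and put $c(t)=c_{[t]}$. Then $M(t)/c(t)$ has limit distribution $G$. For the moment, scale $c$ so that $1$ is a continuity point with $0<G(1)<1$.

By (7), $t^2C(c(t))$ stays away from $0$ and $\infty$ as $t\to\infty$. By (3) the same is true of $t^2C(yc(t))$ for each $y>0$. Hence $c(t)\to0$, and by (7) again $G(y)>0$ for all $y>0$.

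For $0<s<1$, independent thinning gives

$$s^2P[M(t)\le r]\le P[M(st)\le r]\le P[M(t)\le r].\tag{16}$$

The second inequality, with $r=c(t)$, shows that $c(st)/c(t)$ stays away from $0$. If this ratio tends to $\infty$ along a sequence, the first inequality with $r=yc(t)$ gives $s^2G(y)\le G(0)$ at all continuity points $y$, so $s^2\le G(0)$. Since $G(0)<1$, the ratio is bounded for $s$ near $1$, and by iteration for every $s\in(0,1)$. It follows that

$$G(0)\le\liminf_tP[M(st)\le c(t)]\le\tfrac12s^2\limsup_tt^2C(c(t)),$$

and letting $s\to0$ gives $G(0)=0$.

Fix $s$, and let $a\in(0,\infty)$ be the limit of $c(st)/c(t)$ along some sequence. By the selection theorem we may suppose that along it $t^2C(yc(t))\to b(y)\in(0,\infty)$ for all $y>0$. From (7) and $G(0)=0$ we get $b(y)\to0$ as $y\downarrow0$. By (8), for small $y$ outside a countable set,

$$G(y)=\tfrac12b(y)+O(b(y)^{3/2}),\qquad G(y/a)=\tfrac12s^2b(y)+O(b(y)^{3/2}).$$

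Right continuity removes the exceptional set, and we obtain

$$\lim_{y\downarrow0}G(y/a)/G(y)=s^2.\tag{17}$$

The numbers $u>0$ for which $\lim_{y\downarrow0}G(uy)/G(y)$ exists in $(0,\infty)$ form a multiplicative group. On this group the limit is a non-decreasing homomorphism, which by (17) maps onto $(0,\infty)$. It is therefore $u^\alpha$ for some $\alpha>0$. Thus $a=s^{-2/\alpha}$, whatever the sequence, and $c$ is regularly varying with index $-2/\alpha$.

*Step 2: the function $C$.* For fixed $y$ and all but countably many $s>0$ we now have

$$Z_{yc(t)}(t\mu;s)=P[M(st)>yc(t)]\to1-G(ys^{2/\alpha}).$$

By Lemma 2 the left side converges locally uniformly in $s\in\mathbb C$. Let $\Phi$ be the limit for $y=1$. By right continuity $1-G(y)=\Phi(y^\beta)$, and so the limit for general $y$ is $\Phi(sy^\beta)$. Comparing coefficients of $s^2$ gives

$$t^2C(yc(t))\to-\Phi''(0)\,y^\alpha.$$

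The constant is positive by Step 1. We rescale $c$ to make it $1$, and change $G$ and $\Phi$ accordingly.

As $r\downarrow0$ we can choose $t$ with $c(t)/r\to1$. By monotonicity $C(yr)/C(r)\to y^\alpha$, and (3) gives $\alpha\le d$. In the same way

$$Z_y(\mu_{x,r};s)\to\Phi(sy^\beta)\qquad\text{as }r\downarrow0,\tag{18}$$

first for $s\ge0$ and then locally uniformly on $\mathbb C$. The left side does not depend on $x$.

*Step 3: a quantity conserved under scaling.* Let $\mathcal H$ be the set of vague limits of sequences $\mu_{x_k,r_k}$ with $r_k\to0$ and arbitrary points $x_k$. Regular variation of $C$ gives $\mathcal H\subset\mathcal M$. Put

$$\Lambda=\{0\}\cup\{1/|t|:\Phi(t)=0\}.$$

This set is countable and can accumulate only at $0$.

Let $\nu\in\mathcal H$. By Lemma 3 and (18), $\Phi(ty^\beta)$ is the product of $Z_y(\nu;t)$ and an entire function. Hence $y^{-\beta}\lambda_y(\nu)\in\Lambda$ for every $y$. On the other hand $|Z_y(\nu;t)-Z_{y'}(\nu;t)|\le t^2|y^\alpha-y'^\alpha|$ for $t\ge0$, so $\lambda_y(\nu)$ is continuous in $y$. A continuous function with countable range is constant. Therefore

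$$\lambda(\nu)\in\Lambda,\qquad\lambda_y(\nu)=y^\beta\lambda(\nu)\qquad(\nu\in\mathcal H,\ y>0).\tag{19}$$

*Step 4: proof of (iii).* Fix $\epsilon>0$. With $K$ from (13), choose $0<\ell\le\epsilon/K$ and $\eta>0$ such that $[\ell,\ell+\eta]$ misses $\Lambda$. Take $L$ from Lemma 4. Call $(x,r)$ *heavy* if $\lambda(\psi_{0,L}\mu_{x,r})\ge\ell$. By (13),

$$\mu(B(x,r))\ge\epsilon\sqrt{C(r)}\ \Longrightarrow\ (x,r)\text{ is heavy}\ \Longrightarrow\ \mu(B(x,(L+1)r))\ge\frac\ell e\sqrt{C(r)}.\tag{20}$$

We claim that there are $A$ and $r_0>0$ with the following property: if $(x,r)$ is heavy and $r\le r_0$, then some $(x',r/2)$ with $|x'-x|\le Ar$ is heavy.

If not, there are heavy $(x_k,r_k)$ with $r_k\to0$ and no heavy $(x',r_k/2)$ with $|x'-x_k|\le kr_k$. We may suppose that $\mu_{x_k,r_k}\xrightarrow{v}\nu$. Then $\lambda(\nu)\ge\lambda(\psi_{0,L}\nu)\ge\ell$, and since $\lambda(\nu)\in\Lambda$ we get $\lambda(\nu)>\ell+\eta$. Moreover $\mu_{x_k,r_k/2}\xrightarrow{v}\nu'=2^\beta\nu(\cdot/2)$, and by (19)

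$$\lambda(\nu')=2^\beta\lambda_{1/2}(\nu)=\lambda(\nu)>\ell+\eta.$$

Lemma 4 supplies $z$ with $\lambda(\psi_{z,L}\nu')>\ell$. Thus $(x_k+zr_k/2,\,r_k/2)$ is heavy for large $k$. This contradiction proves the claim.

Start from a heavy $(x,r)$ with $r\le r_0$ and apply the claim repeatedly. We obtain heavy $(x^{(i)},2^{-i}r)$, with $x^{(0)}=x$, and a point $x^*$ with $|x^{(i)}-x^*|\le2A2^{-i}r$. By (20),

$$\mu\big(B(x^*,(2A+L+1)2^{-i}r)\big)\ge\frac\ell e\sqrt{C(2^{-i}r)},\qquad i\ge0.$$

Together with (3) this gives $\omega(x^*)\ge\delta$, where $\delta>0$ does not depend on $(x,r)$. By (4) the set $F=\{\omega\ge\delta\}$ is finite, and $\operatorname{dist}(x,F)\le2Ar$. In view of (20), this is (iii). ∎

**Proof that (a) implies (c):**

Theorem 2 gives (iii), and we normalize $c_n$ as there. Let $f$ be continuous with compact support, and put $g(t)=t^2Ef((X_2-X_1)/c(t))$. Let $D(t)$ be the difference of the closest pair in the Poisson sample. By (8), uniformly in $s\le1$ and large $t$,

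$$Ef(D(st)/c(t))=\tfrac12s^2g(t)+O(s^3).$$

The left side converges as $t\to\infty$, by (1) and because $c(st)/c(t)\to s^{-2/\alpha}$. Hence $\limsup g-\liminf g=O(s)$ for all $s\le1$, so $g$ converges. With Step 2 this gives (i).

Apply the same argument, using (2), to the function $f((u-x)/c(t))\,f((v-x)/c(t))$ of the pair $(u,v)$, where $f\ge0$. It shows that $(\int f\,d\mu_{x,r})^2$ converges as $r\downarrow0$, which is (ii). ∎

**Proof that (b) implies (c):**

The distance of a point measure from the origin is a continuous functional with values in $[0,\infty]$. So Theorem 2 applies and gives (iii), and we may take $n^2C(c_n)\to1$. In the Poisson version of $\Xi_n$ the counts in bounded sets have bounded second moments, by (9). Hence the mean measures converge, and (i) follows.

Fix a pole $x$, and let $T$ be the set of vague limit points of $\mu_{x,r}$ as $r\downarrow0$. It is compact. It is also connected, since the distance between $\mu_{x,r}$ and $\mu_{x,r'}$ tends to $0$ when $r\to0$ and $r'/r\to1$. We show that $T$ is countable, which will prove (ii).

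Any member of $T$ is a limit along a sequence $r_k$, and along a subsequence we have convergence at every pole. Proposition 1 then represents the law of $\Xi$ in the form (5), with the given member of $T$ among the $\nu_j$. We first recover the $\nu_j$ from this law, up to translation and reflection.

The mean measures of $\Pi_0,\Pi_1,\dots$ have no atoms. So almost surely their points satisfy no non-trivial linear relation with integer coefficients. Let $k\ge2$, and consider the $k$-tuples of distinct points of $\Xi$ all of whose mutual differences are points of $\Xi$. Any two entries of such a tuple must come from ordered pairs in one $\Pi_j$, $j\ge1$, which share their first or their second member. The tuples are therefore exactly

$$\pm(\xi_1-\xi_0,\dots,\xi_k-\xi_0),\qquad\xi_0,\dots,\xi_k\text{ distinct points of one }\Pi_j,\ j\ge1.$$

Write $\nu_j^\pm=\nu_j(\pm\,\cdot)$. The mean measure of these tuples is $\int\pi^{\otimes k}\,\mathsf Q(d\pi)$, where $\mathsf Q$ is the measure on $\mathcal M$ given by

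$$\mathsf Q=\sum_j\sum_\pm\int\varepsilon_{\nu_j^\pm(\xi+\cdot)}\,\nu_j^\pm(d\xi).$$

Take a continuous $f\ge0$ with compact support and $f(0)>0$. Then $\pi(f)^2\,\mathsf Q(d\pi)$ is a finite measure on the compact space $\mathcal M$, by (3) and $\sum_jI_1(\nu_j)\le1$. The law of $\Xi$ determines its integrals of all products $\pi(f_1)\cdots\pi(f_l)$ with $f_i$ continuous of compact support. By the Stone–Weierstrass theorem it determines the measure. Since $\pi(f)>0$ for $\mathsf Q$-almost every $\pi$, it determines $\mathsf Q$. The translation classes of positive $\mathsf Q$-measure are exactly those of the $\nu_j^\pm$. Consequently $T$ meets only countably many translation classes.

The set $T$ is invariant under $\nu\mapsto\nu^{(y)}=y^{-\beta}\nu(y\,\cdot)$, and its members satisfy $\nu(B_1)\ge\sqrt{\omega(x)}$. Fix $\nu\in T$. Since $\nu(B(z,1))\to0$ at infinity,

$$\{z:\nu(z+\cdot)\in T\}\quad\text{is bounded}.\tag{21}$$

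The numbers $y$ for which $\nu^{(y)}$ is a translate $\nu(z_y+\cdot)$ form a subgroup of $(0,\infty)$ with countably many cosets, hence a dense one. For $y,y'$ in this group,

$$\nu^{(yy')}=\nu(z_{y'}+z_y/y'+\cdot).$$

Letting $y'\to0$ and using (21), we get $z_y=0$. By continuity $\nu^{(y)}=\nu$ for all $y$.

Thus every member of $T$ is homogeneous. If $\nu$ and $\nu(z+\cdot)$ both belong to $T$, then $\nu(z+\cdot)=\nu(z/y+\cdot)$ for all $y$, and (21) gives $z=0$. So $T$ meets each translation class at most once, and is countable. This completes the proof of Theorem 1. ∎

**Remark**

Theorem 2 yields a criterion for the distance alone. It has a non-degenerate scaled limit iff $C$ is regularly varying with positive index and $C(r)^{-k/2}\int u_k\,d\mu^k$ converges as $r\downarrow0$ for each $k\ge3$, where $u_k$ is taken at radius $r$. Necessity follows from (18). Conversely, by (11) and (12) these conditions give (18) for some entire $\Phi$, and (7) shows that $\Phi(y^\beta)$ is the tail of a proper continuous distribution.

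**Remark**

Centring the distance produces nothing new. Suppose $(|D_n|-b_n)/a_n\Rightarrow W$, with $W$ non-degenerate. Take a continuity point $u$ with $0<P[W\le u]<1$ and put $r_n=b_n+ua_n$. By (3) and (7), $\liminf P[|D_n|\le\epsilon r_n]>0$ for every $\epsilon>0$. Tightness then bounds $r_n/a_n$, and for each limit point $\rho$ of this ratio, $u-\rho$ is the left endpoint of $W$. Hence $b_n/a_n$ converges.

## 5. Weibull and Normal Limits.

The next result describes when the closest pair has a limit of the kind found by de Haan and Resnick. Condition (2) is not assumed.

**Corollary 1.**

*There are constants for which (1) holds with $|Y|$ Weibull distributed iff (i) holds and*

$$\sup_x\mu(B(x,r))^2=o(C(r))\qquad\text{as }r\downarrow0.\tag{22}$$

*With $n^2C(c_n)\to1$, the limit is then*

$$P[|Y|>y,\ \theta(Y)\in\cdot\,]=e^{-y^\alpha/2}\,S(\cdot).$$

*Whenever (1) holds, $|Y|$ is Weibull iff $\mu$ has no poles.*

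**Proof:**

Under (22) there are no poles and (iii) holds. With (i), Theorem 1 gives the stated limit, since $\gamma_0=\gamma$.

Now assume (1). Section 4 derived (i) and (iii) from (1) alone. If there are no poles, (iii) is (22), and the limit is Weibull. Conversely, if $|Y|$ is Weibull, the expansion $\Phi(t)=1-t^2/2+\cdots$ forces $\Phi(t)=e^{-t^2/2}$. Then $\Lambda=\{0\}$, and (13) and (19) give $\mathcal H=\{0\}$. So there are no poles. ∎

The probability $P[|X_2-X_1|\le r,\ |X_3-X_1|\le r]$ lies between $m_r(\mu)^3/K$ and $m_r(\mu)C(r)$. Hence (22) is equivalent to the condition on triples in Silverman and Brown (1978). For a Weibull limit of the closest pair, their sufficient condition is thus also necessary.

The law which arises from square integrable densities has a particularly simple domain of attraction. Let $\varphi$ be the characteristic function of $\mu$.

**Corollary 2.**

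*The following are equivalent.*

*(a) For suitable $c_n$, (1) holds with $Y$ having density proportional to $\exp(-|y|^d/2)$. In the plane this is the standard normal law.*

*(b) $C$ is regularly varying at $0$ with index $d$.*

*(c) $W(R)=\int_{|\xi|\le R}|\varphi(\xi)|^2\,d\xi$ is slowly varying as $R\to\infty$.*

**Proof:**

Theorem 2 shows that (a) implies (b). For a Schwartz function $f$,

$$Ef((X_2-X_1)/r)=(2\pi)^{-d}r^d\int\hat f(r\xi)|\varphi(\xi)|^2\,d\xi.\tag{23}$$

Assume (b) and take $f(x)=e^{-|x|^2/2}$. The left side is then regularly varying with index $d$. So the integral on the right is slowly varying, and Karamata's Tauberian theorem gives (c).

Assume (c). Slow variation gives, for each $\delta>0$,

$$\int_{|\xi|>\delta/r}|\hat f(r\xi)||\varphi(\xi)|^2\,d\xi=o(W(1/r)).$$

Hence (23) equals $(2\pi)^{-d}r^dW(1/r)\,(\int f+o(1))$. So (i) holds with $\gamma$ a multiple of Lebesgue measure, and $C(r)$ is asymptotically proportional to $r^dW(1/r)$.

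Now take $f\ge1_{B_1}$. For every $x$,

$$\mu(B(x,r))\le r^d\int|\hat f(r\xi)||\varphi(\xi)|\,d\xi.$$

Apply the Cauchy–Schwarz inequality with weight $|\hat f(r\xi)|$, separately on $|\xi|\le\delta/r$ and on its complement. The right side is at most $(O(\delta^{d/2})+o(1))\,(r^dW(1/r))^{1/2}$. This gives (22), and Corollary 1 gives (a). ∎

A square integrable density is the case of bounded $W$. It plays the part that a finite variance plays in the central limit problem.

**Example**

Let $\mu$ be the gamma distribution on the line with shape parameter $a$ (cf. Kanagawa, Mochizuki and Tanaka, 1992). Then $|\varphi(\xi)|^2=(1+\xi^2)^{-a}$, so Corollary 2 applies exactly when $a\ge\frac12$. For $a<\frac12$ the measures $r^{-a}\mu(r\,\cdot)$ increase, as $r\downarrow0$, to a multiple of $x^{a-1}dx$ on $(0,\infty)$, for which $I_1$ is finite. Thus (i)–(iii) hold with $\alpha=2a$, one pole and $\gamma_0=0$. The limit is the closest pair of a single Poisson process, and its length is not Weibull.

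## 6. The Possible Limits.

Corollary 2 settles the case $\alpha=d$, so let $0<\alpha<d$. For the observation closest to the origin every angular distribution can occur. For the closest pair this is no longer so.

Let $\sigma\ne0$ be a measure with a bounded density of compact support. Define a probability measure on the unit sphere by

$$S_\sigma(\cdot)=\int_{\theta(w)\in\cdot}|w|^{-\alpha}\,\Delta(\sigma)(dw)\Big/\int|w|^{-\alpha}\,\Delta(\sigma)(dw).$$

This is the distribution over directions of the Riesz energy of $\sigma$. Let $\mathcal S_\alpha$ be the weak closure of the set of all $S_\sigma$. It is convex, as one sees by adding multiples of two measures placed far apart.

**Theorem 3.**

*Let $0<\alpha<d$. A measure $\gamma_0$ and a countable, possibly empty, family of non-zero Radon measures $\nu_j$ arise in Theorem 1 from some $\mu$ with index $\alpha$ iff $\nu_j(y\,\cdot)=y^\beta\nu_j$ for all $j$ and $y>0$, and*

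$$\gamma_0=b\,\alpha r^{\alpha-1}dr\,S_0(d\theta),\qquad S_0\in\mathcal S_\alpha,\qquad b=1-\sum_jI_1(\nu_j)\ge0.$$

*If $\alpha\le1$, then $\mathcal S_\alpha$ consists of all symmetric distributions on the sphere. If $\alpha>d-1$, it consists of the distributions with a density of the form*

$$\theta\mapsto\int|\langle\theta,u\rangle|^{\alpha-d}\,\tau(du),\tag{24}$$

*where $\tau$ is a finite measure on the sphere.*

For $d\le2$ the two cases cover every $\alpha<d$, so the list of limits is explicit.

**Proof:**

*Necessity.* Only $S_0\in\mathcal S_\alpha$, for $b>0$, remains to be shown. Let $\Omega$ be continuous on the sphere with $\int\Omega\,dS_\sigma\ge0$ for all $\sigma$. By the Hahn–Banach theorem it is enough to prove $\int\Omega\,dS_0\ge0$.

Put $h(w)=\Omega(\theta(w))|w|^{-\alpha}$ and $\chi_L(w)=|B_L\cap B(w,L)|/|B_L|$, where $|\cdot|$ of a set is its volume. Let $\rho$ be a smooth symmetric probability density supported in $B_{1/2}$. With $\pi_k$ as in (6), take for $\sigma$ the restriction of $\pi_k*\rho$ to $B(z,L)$. Integrating the inequality $\int h\,d\Delta(\sigma)\ge0$ over $z$ gives

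$$\int(h\chi_L)*\rho*\rho\;d\Delta(\pi_k)\ge0.$$

The integrand is continuous with compact support, so the inequality persists with $\gamma_0$ in place of $\Delta(\pi_k)$.

The integrand is also bounded uniformly in $L$, and vanishes for $|w|>2L+1$. For large $|w|$ it equals $|w|^{-\alpha}\{\Omega(\theta(w))+o(1)+O(|w|/L)\}$, where $o(1)$ refers to $|w|\to\infty$. Its $\gamma_0$-integral is therefore $b\alpha\log L\int\Omega\,dS_0+o(\log L)$. Letting $L\to\infty$ proves the assertion.

*Sufficiency.* We build $\mu$ from countably many compactly supported pieces, beginning with those which produce $\gamma_0$. They are omitted if $b=0$.

Choose $\sigma_i$ with $S_{\sigma_i}\to S_0$ and $\int|w|^{-\alpha}d\Delta(\sigma_i)=\alpha b$. For a $C^1$ function $f$ with compact support put

$$f_i(u)=e^{-\alpha u}\int f(e^{-u}w)\,\Delta(\sigma_i)(dw),\qquad u\in\mathbb R.$$

A change of variables gives $\int f_i\,du\to\int f\,d\gamma_0$. Since $\Delta(\sigma_i)$ is finite and has a bounded density,

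$$|f_i(u)|+|f_i'(u)|\le K_fA_ie^{-\kappa|u|},\qquad\kappa=\min(\alpha,d-\alpha),$$

with $K_f$ independent of $i$ and $A_i\ge1$ independent of $f$. Enlarge $A_i$ so that also $m_r(\sigma_i)\le A_i\min(1,r^d)$ for all $r$, and put $\delta_i=4^{-i}A_i^{-2}$.

Choose tent functions $g_i:\mathbb R\to[0,1]$ with compact supports and Lipschitz constants at most $\delta_i$, such that $\sum_ig_i=1$ near $+\infty$. For each $i$ and each $u\in\delta_i\mathbb Z$ with $g_i(u)>0$, take the piece

$$(\delta_ig_i(u))^{1/2}e^{-\beta u}\,\sigma_i(e^u\,\cdot).$$

By placing the nodes of the tents far enough to the right, we make the total mass of the pieces with index $i$ at most $2^{-i}$.

Let $r=e^{-v}$. The sum of $r^{-\alpha}\int f(w/r)\,\Delta(\text{piece})(dw)$ over the pieces with index $i$ is

$$\sum_{u\in\delta_i\mathbb Z}\delta_ig_i(u)f_i(u-v)=g_i(v)\int f_i\,du+e_i(v).$$

The bounds on $f_i$, $f_i'$ and $g_i$ give $e_i(v)=O(A_i\delta_i)=O(4^{-i})$, uniformly in $v$. For fixed $i$, $e_i(v)\to0$ as $v\to\infty$. So the sum over all $i$ tends to $\int f\,d\gamma_0$.

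A piece with index $i$ gives a ball of radius $r$ mass at most

$$2^{-i}e^{-\beta u}\min\{1,(re^u)^d\}\le2^{-i}r^\beta.$$

For fixed $i$ there are finitely many pieces, each with a bounded density. Hence the largest mass given by any of these pieces to a ball of radius $r$ is $o(r^\beta)$.

Next add, for each $j$, the restriction of $\nu_j$ to a ball about $0$ of mass at most $2^{-j}$. For this piece $r^{-\alpha}\Delta(\text{piece})(r\,\cdot)$ increases to $\Delta(\nu_j)$ as $r\downarrow0$.

Translate all pieces to mutual distances greater than $1$, add them, and normalize to a probability measure $\mu$. Before normalization $C(r)\sim r^\alpha$, and normalization does not change $\mu_{x,r}$. Thus (i) holds with $\gamma=\gamma_0+\sum_j\Delta(\nu_j)$, and the centre of the piece made from $\nu_j$ is a pole with limit $\nu_j$. Since $\sum_jI_1(\nu_j)<\infty$, the inequality $\nu_j(B(z,1))\ge\epsilon$ can hold only for finitely many $j$ and bounded $z$. This gives (iii) and shows that there are no other poles, so (ii) holds as well.

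*The case $\alpha\le1$.* Every $S_\sigma$ is symmetric, so there is nothing to prove for $d=1$. For $d\ge2$ let $\sigma$ be the uniform distribution on the $\epsilon$-neighbourhood of a unit segment with direction $u$. Pairs at distance more than $L\epsilon$ have direction within $O(1/L)$ of $\pm u$. For fixed $L$ the remaining pairs contribute $O(\epsilon^{1-\alpha})$ to the energy. As $\epsilon\to0$ the total energy stays away from $0$, and it tends to infinity if $\alpha=1$. Hence $\frac12(\varepsilon_u+\varepsilon_{-u})\in\mathcal S_\alpha$. Since $\mathcal S_\alpha$ is closed and convex, it contains all symmetric distributions.

*The case $\alpha>d-1$.* We use a Fourier computation familiar from the theory of intersection bodies (Koldobsky, 2005). Put $p=d-\alpha\in(0,1)$, and let $g$ be the continuous density of $\Delta(\sigma)$. Then $S_\sigma$ has density proportional to

$$\int_0^\infty s^{p-1}g(s\theta)\,ds=\frac{\Gamma(p)\cos(\pi p/2)}{(2\pi)^d}\int|\hat\sigma(\xi)|^2\,|\langle\xi,\theta\rangle|^{-p}\,d\xi.$$

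To justify this, insert a factor $e^{-\epsilon s}$, use Fourier inversion and the formula

$$\int_0^\infty s^{p-1}e^{-\epsilon s}\cos(as)\,ds=\Gamma(p)\operatorname{Re}(\epsilon-ia)^{-p},$$

and let $\epsilon\to0$. Dominated convergence applies for almost every $\theta$, because $|\hat\sigma|^2$ is bounded and integrable and $p<1$.

So $S_\sigma$ has the form (24), with $\tau$ proportional to the image of $|\hat\sigma(\xi)|^2|\xi|^{-p}d\xi$ under $\theta$. The distributions of the form (24) make up a compact convex set, which therefore contains $\mathcal S_\alpha$.

Conversely, take a smooth $\sigma$ and compress it by a factor $\epsilon$ in a direction $u$, used as first coordinate axis. The measure $\tau$ becomes proportional to the image of

$$|\hat\sigma(\xi)|^2(\xi_1^2+\epsilon^2|\xi'|^2)^{-p/2}\,d\xi\qquad\text{under}\qquad\xi=(\xi_1,\xi')\mapsto\theta(\xi_1,\epsilon\xi').$$

By dominated convergence it concentrates at $\pm u$ as $\epsilon\to0$. Thus $\mathcal S_\alpha$ contains the distribution with density proportional to $|\langle\theta,u\rangle|^{-p}$, and hence all mixtures of these. ∎

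**Example**

Regular variation of $X_2-X_1$ is not enough for a limit law, even for the distance. Let $d=1$ and $\alpha<1$. Take the pieces constructed above for $b=1$, placed in $(-\infty,-1]$. Add the density $x^{\beta-1}q(x)$ on $(0,1/e)$, where $q(x)=1+\sin\log\log(1/x)$, and normalize.

Since $q(rx)-q(r)\to0$ as $r\downarrow0$, dominated convergence gives

$$C(r)=r^\alpha\big(b_1+b_2q(r)^2+o(1)\big)$$

with $b_1,b_2>0$. This function is regularly varying, and by symmetry (i) holds. But $\mu(B_r)^2/C(r)$ has lower limit $0$ and a positive upper limit. So the origin is not a pole and (iii) fails. By Theorem 2 and the second remark of section 4, no scaling and centring gives $|D_n|$ a non-degenerate limit.
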